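\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{Patchwork Column Selection for Matrix Completion:\\ The Exact Leading Term of the Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact completion of an $n_1\times n_2$ matrix of rank $r$ and coherence $\mu$, with $n_1\le n_2$, when the positions to be read are drawn before any value is seen. The recovery theorem for Columns Selected Matrix Completion (CSMC) uses about $7\mu r\ln r$ complete columns and $\mu rn_2\ln(n_2r)$ further entries. We keep the least squares stage of CSMC and replace its sample by a chain of small patches. The new method reads
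\[
(1+o(1))\,\mu r\Big[n_2\ln r+n_1\ln\min\Big\{r,\frac{n_1}{\mu r}\Big\}\Big]
\]
entries as $r\to\infty$ with $\mu r\ln r=o(n_1)$. If $\mu$ stays away from $1$, we prove that no nonadaptive scheme does better, whatever its decoder. This optimum was known only up to a constant factor. The formula shows that sampling whole rows and columns, the best previous scheme, can be suboptimal by a factor close to two. We also find the exact leading term when only a prescribed fraction of each row and column may be read. In particular, the logarithm of the dimension can be avoided without reading any complete column.
\end{abstract}

\section{Introduction}

Ratings, pairwise measurements and sensor readings are often stored in matrices that are too expensive to observe in full. If such a matrix has low rank, a small part of it may determine the rest. When the observer can plan the measurements, two costs matter: the total number of entries, and the number requested from any single row or column. A survey may collect millions of ratings, but it cannot ask one respondent to rate every item.

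Let $M\in\R^{n_1\times n_2}$ have rank $r$ and compact singular value decomposition $M=U\Sigma V^T$. For a set $\Omega$ of positions, called a \emph{mask}, let $\mathcal R_\Omega$ replace the entries outside $\Omega$ by zero. The CSMC method of Krajewska and Niewiadomska-Szynkiewicz \cite{KN} first obtains a submatrix $C$ of $d$ random columns. It then returns $C\hat Z$, where $\hat Z$ solves
\begin{equation}\label{eq:ls}
\min_{Z\in\R^{d\times n_2}}\ \|\mathcal R_\Omega(M-CZ)\|_F^2 .
\end{equation}
Their main theorem \cite[Theorem 3.2]{KN} takes $C$ as known and $\Omega$ as uniformly random. With $\mu_0$ denoting coherence and $\tilde r=\operatorname{rank}C$, it gives $C\hat Z=M$ with probability at least $1-3e^{-\gamma}$ if
\begin{equation}\label{eq:source}
d\ge7\mu_0(M)\,r(\gamma+\ln r),\qquad
|\Omega|\ge\tilde r\,n_2\,\mu_0(C)\big(\gamma+\ln(n_2\tilde r/2)\big).
\end{equation}

This paper asks how few entries suffice for the same conclusion, and whether complete columns are needed. We answer both questions with a variant called Patchwork CSMC. It reconstructs $C$ from small blocks and then solves \eqref{eq:ls}. A lower bound for all sampling schemes and all decoders matches its sample size, including the leading constant.

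\subsection{Notation and abbreviations}

We write $X_{A,I}$ for the submatrix with rows $A$ and columns $I$, and $X_A$ for the submatrix with rows $A$. The rows of $U$ and $V$ are $u_i^T$ and $v_j^T$. A \emph{line} is a row or a column. A \emph{cross} is a mask made of complete rows and complete columns. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\mu_1,\mu_2$ & coherence bounds for the column space and the row space\\
$h_i$ & $\mu_ir$\\
$\nu_i$ & $-1/\ln(1-1/h_i)$, which lies in $[h_i-1,h_i]$\\
$\phi_1,\phi_2$ & largest fraction of a row, and of a column, that may be read\\
$\gamma$ & confidence parameter\\
$m^*$ & optimal sample size (Definition~\ref{def:design})\\
$S$ & leading term of $m^*$, defined in \eqref{eq:S}\\
\bottomrule
\end{tabular}
\end{table}

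\subsection{Outline of the paper}

Section~2 places the result among earlier ones. Section~3 describes the method and states the main result, Theorem~\ref{thm:main}. Section~4 evaluates it in three regimes. The proofs are in Section~5, and Section~6 lists what remains open.

\section{Related work and contribution}

In this section $n_1\le n_2$, both coherence bounds equal $\mu$, and the failure probability is a small constant.

\subsection{Low-rank matrix completion}

Cand\`es and Recht \cite{CR} proved exact recovery from uniformly random entries by nuclear norm minimization. Cand\`es and Tao \cite{CT} showed that order $\mu rn_2\ln n_2$ such entries are needed. Their obstruction is a line whose sample misses the support of a singular vector. Ding and Chen \cite{DC} came within a factor $\ln(\mu r)$ of this bound. Hariri \cite{H1} and, for square matrices, Yan et al.\ \cite{Yan} recently attained it.

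The same obstruction applies to the columns that CSMC does not select. The factor $\ln n_2$ in \eqref{eq:source} therefore reflects the uniform choice of $\Omega$, and removing it requires a different choice.

\subsection{Column Subset Selection}

Xu, Jin and Zhou \cite{XJZ} showed that random complete rows and columns, with some additional entries, replace $\ln n_2$ by $\ln r$. Hamm and Huang \cite{HH} obtain $O(\mu rn_2\ln r)$ entries with a cross alone.

The closest earlier result is due to Hariri \cite[Corollary 3]{H2}. For $r\ge2$ he proves that the optimal size of an arbitrary randomized mask is of order $\min\{n_1n_2,\mu rn_2\ln r\}$, while independent inclusion of entries needs order $\min\{n_1n_2,\mu rn_2\ln n_2\}$. These orders hold up to absolute constants, and the first is attained by a cross.

Cross-concentrated sampling \cite{CHLN} avoids complete lines, but uses $O(r^2n_2\ln^2n_2)$ entries at bounded coherence and condition number. Adaptive methods such as \cite{KS} choose positions after seeing values, and lie outside our model.

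\subsection{Our contributions}

\begin{enumerate}
\item We determine the optimal nonadaptive sample size up to a factor $1+o(1)$. The answer changes form near $\mu r^2=n_1$. For square matrices, crosses are optimal below this point and the patchwork mask does better above it.
\item We do the same under caps on the fraction of each row and column that is read. With a common cap $\phi$, the order is $\mu rn_2\ln(r/\phi)$. This interpolates between the two rates of \cite{H2}. To our knowledge, even this order is new.
\item The optimum is attained by CSMC with a new first stage that uses only least squares. No bound involves the condition number.
\end{enumerate}

Several ingredients come from earlier work. Each link between two patches is solved by the regression of \cite{XJZ}. Propagating a factorization along a sequence of blocks is an idea found in Bishop and Yu \cite{BY}. The hard matrices are a randomized form of those in \cite{CT}. The probabilistic tools are the matrix Chernoff bound \cite{AW,GN,Tr} and the second moment method \cite{CE}. What we add is the mask, whose links cost a vanishing fraction of the sample, and a counting argument that limits how many entries can serve a row and a column at once.

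\section{Patchwork CSMC}

\subsection{Method overview}

The mask depends on integers $K,K_0,s_0,s_1,s_2,t$, chosen in Section~\ref{sec:impl}. First order the rows and the columns by independent uniform permutations. The mask then has three parts.

\begin{description}
\item[Patches.] Cut the rows into $K$ consecutive groups $R_1,\dots,R_K$ whose sizes differ by at most one. Let $A_k$ be the first $s_1$ rows of $R_k$. Let $I_1,\dots,I_K$ be the first $K$ runs of $s_2$ columns. Read every block $R_k\times I_k$.
\item[Links.] For each $k<K$, read a uniformly random set $\Lambda_k$ of $t$ positions in $A_{k+1}\times I_k$.
\item[Anchors.] Cut the remaining columns into $K_0$ groups $J_1,\dots,J_{K_0}$, possibly empty, whose sizes differ by at most one. Let $T_1,\dots,T_{K_0}$ be the first $K_0$ runs of $s_0$ rows. Read every block $T_k\times J_k$.
\end{description}

Call the resulting mask $\Omega$. The matrices $P_k=M_{R_k,I_k}$ and $Q_k=M_{A_k,I_k}$ are fully observed. Decoding has two stages.

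\begin{description}
\item[Stage I: Rebuild the selected columns.] This stage estimates $C=M_{:,I_1}$, which has $d=s_2$ columns. Put $\hat C_{R_1}=P_1$. For $k=1,\dots,K-1$, compute
\begin{equation}\label{eq:link}
\hat W_k\in\arg\min_{W\in\R^{s_2\times s_1}}\sum_{(i,j)\in\Lambda_k}\big((Q_{k+1}WQ_k)_{ij}-M_{ij}\big)^2,
\qquad \hat C_{R_{k+1}}=P_{k+1}\hat W_k\hat C_{A_k}.
\end{equation}
Here $Q_{k+1}WQ_k$ is indexed by $A_{k+1}\times I_k$.
\item[Stage II: Regress all columns.] Solve \eqref{eq:ls} with $\hat C$ in place of $C$, and return $\hat M=\hat C\hat Z$.
\end{description}

\subsection{Theoretical results}

\begin{definition}[\cite{CR}]
Given $\mu_1,\mu_2\ge1$, let $\mathcal M$ be the set of real $n_1\times n_2$ matrices of rank $r$ with $\|u_i\|^2\le\mu_1r/n_1$ and $\|v_j\|^2\le\mu_2r/n_2$ for all $i,j$.
\end{definition}

\begin{definition}\label{def:design}
Let $\phi_1,\phi_2\in(0,1]$. A mask \emph{respects the caps} if it has at most $\phi_1n_2$ positions in each row and at most $\phi_2n_1$ in each column. A \emph{scheme of size $m$} draws, independently of $M$, a mask that respects the caps and has at most $m$ positions. It then applies an arbitrary, possibly randomized, decoder to its random choices and the observed values. We write $m^*$ for the least size of a scheme that returns each fixed $M\in\mathcal M$ with probability at least $1-3e^{-\gamma}$.
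\end{definition}

The choice $\phi_1=\phi_2=1$ imposes no restriction. Put
\[
D_1=\nu_1n_2,\qquad D_2=\nu_2n_1,\qquad \ell_i=\gamma+\ln(r/\phi_i),\qquad \ell=\min_i\ell_i,\qquad\bar\ell=\max_i\ell_i .
\]
After transposing if necessary, we assume $D_1\ge D_2$. For $\mu_1=\mu_2$ this means $n_1\le n_2$. Define
\begin{equation}\label{eq:S}
\beta=\min\Big\{\ell_2,\ \ln\frac{\phi_1n_1}{\nu_1}\Big\},\qquad
S=D_1\ell_1+D_2\beta,\qquad
\sigma=\frac{\nu_1\bar\ell}{n_1},\qquad
\eta=\frac{\ln\ell}{\ell^{1/3}} .
\end{equation}

\begin{theorem}\label{thm:main}
Assume that $h_1,h_2\ge2$, $\gamma\ge3$, $\ell\ge6$ and $100\sigma\le\min\{\phi_1,\phi_2\}$.
\begin{enumerate}
\item[(i)] For every $M\in\mathcal M$, Patchwork CSMC returns $M$ with probability at least $1-e^{-\gamma}$. Its mask always respects the caps, and for an absolute constant $c$,
\[
|\Omega|\le\big(1+c(\eta+\sigma)\big)S .
\]
\item[(ii)] Let $0<\varepsilon\le1/6$ satisfy $\min_i\mu_i\ge1+\varepsilon$, $6\sigma\le\varepsilon^2$ and $\varepsilon\ell\ge\ln(200\ell/\varepsilon^2)$. Then
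\[
m^*\ge(1-6\varepsilon)S .
\]
\end{enumerate}
Consequently $m^*/S\to1$ along every sequence of such parameters with $\ell\to\infty$, $\sigma\to0$ and $\liminf\min_i\mu_i>1$.
\end{theorem}

\subsubsection{Discussion}

\paragraph{Reading the formula.}
Suppose that many columns are read on few distinct sets of rows. Each set must span $\R^r$, and if there are $k$ sets this takes about $\nu_1(\gamma+\ln(rk))$ rows per set. The row cap forces $k\gtrsim1/\phi_1$, which gives the term $D_1\ell_1$.

The rows have a similar demand, which can be met in two ways. They can receive entries of their own, at cost $D_2\ell_2$. They can also share entries with the columns, but this requires about $n_1/\nu_1$ distinct sets and raises the logarithm by $\ln(\phi_1n_1/\nu_1)$. Part (ii) says that no mask improves on the cheaper of these options.

\paragraph{Sample complexity.}
Table~\ref{tab:compare} compares the guarantees. The assumption on $\sigma$ asks each cap to exceed the average sampling rate by roughly a constant factor, so nearly regular masks are covered.

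\begin{table}[h]
\centering
\caption{Sufficient sample sizes for $n_1\le n_2$, $\mu_1=\mu_2=\mu$, $\nu_1=\nu_2=\nu$ and fixed $\gamma$}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Scheme & Entries & Complete lines\\
\midrule
CSMC, by \eqref{eq:source} & $(1+o(1))\,\mu r[n_2\ln(n_2r)+7n_1\ln r]$ & yes\\
Uniform entries \cite{H1} & $O(\mu rn_2\ln n_2)$ & no\\
Cross \cite{HH,H2} & $O(\mu rn_2\ln r)$ & yes\\
Theorem~\ref{thm:main}, cap $\phi$ & $(1+o(1))\,\nu[n_2\ln\frac r\phi+n_1\ln\min\{\frac r\phi,\frac{\phi n_1}{\nu}\}]$ & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope.}
Theorem~\ref{thm:main} assumes that the observer chooses the mask. If one keeps the uniform mask of \cite{KN}, the factor $7$ in \eqref{eq:source} can still be dropped (Remark~\ref{rem:source}). That observation is routine, and we do not count it as a contribution.

\subsection{Implementation}\label{sec:impl}

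For $x\ge6$, put $s(\nu,x)=\lceil\nu(x+3x^{2/3}\ln x)\rceil$. The anchors use
\[
K_0=\lceil2/\phi_1\rceil,\qquad s_0=s(\nu_1,\ell_1).
\]
The patches and links use a level $L$, with
\[
s_i=s(\nu_i,L)\quad(i=1,2),\qquad t=\min\{s_1s_2,\lceil2s_1s_2L^{-1/3}\rceil\}.
\]
The level and the number of patches depend on which term attains the minimum in $\beta$.

\begin{description}
\item[Few patches.] If $\beta=\ell_2$, take $L=\ell_2$ and $K=\lceil2/\phi_2\rceil$.
\item[Many patches.] If $\beta<\ell_2$, take $L=\ell_1+\beta=\gamma+\ln(rn_1/\nu_1)$ and $K=\min_i\lfloor n_i/s_i\rfloor$.
\end{description}

The decoder solves $K-1$ least squares problems in Stage~I and one per column in Stage~II. It uses polynomially many arithmetic operations. Only the construction of the mask needs $r$, $\mu_1$ and $\mu_2$.

\section{Examples}

The following are consequences of the theorems; we report no simulations. In each example $\gamma\ge3$ and $\mu_1=\mu_2=\mu>1$ are fixed, and $\nu=\nu_1=\nu_2$.

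\paragraph{Growing rank.}
Let $n_1=n_2=n$ and $r=\lfloor n^a\rfloor$ with $0<a<1$, and impose no caps. Then
\[
m^*\sim\min\{2a,1\}\,\mu rn\ln n .
\]
In the same units, \eqref{eq:source} costs $1+8a$. A cross with fixed numbers of lines costs at least $2a$. To see this, apply Theorem~\ref{thm:overlap} to one unselected column and to one unselected row, and argue as in the proof of part (ii). For $a>1/2$, Patchwork CSMC therefore beats crosses by the factor $2a$.

\paragraph{Bounded rank with caps.}
Let $n_1=n_2=n$ and fix $r\ge2$. If $\phi_1=\phi_2=n^{-b}$ with $0<b<1$, then $m^*\sim\min\{2b,1\}\,\nu n\ln n$. Thus relaxing the cap leaves the leading term unchanged until about $\sqrt n$ entries per line are allowed. If $\phi_1=\phi_2=1/\ln n$, then $m^*\sim2\nu n\ln\ln n$, although only a vanishing fraction of any line is read.

\paragraph{Many respondents.}
Let $r\to\infty$, $\mu r\ln n_1=o(n_1)$ and $n_2\ge n_1\ln n_1$. Leave the rows unrestricted, and allow $200\mu r\ln n_1$ entries per column. Then $m^*\sim\mu rn_2\ln r$, the same value as without caps. In comparison, \eqref{eq:source} needs $\mu rn_2\ln(n_2r)$ entries in addition to its complete columns.

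\section{Proofs and supporting theorems}

Theorems~\ref{thm:frame} and \ref{thm:decode} lead to part (i) of Theorem~\ref{thm:main}. Theorems~\ref{thm:overlap} and \ref{thm:count} lead to part (ii). We use two published facts about symmetric matrices.

\begin{theorem}[Golden--Thompson \cite{Bh}; Gross and Nesme \cite{GN}]\label{thm:cited}
For symmetric $X$ and $Y$, we have $\tr e^{X+Y}\le\tr(e^Xe^Y)$. If $X_1,\dots,X_s$ are drawn uniformly from a finite list of symmetric matrices, then $\E\tr e^{X_1+\dots+X_s}$ is no larger for draws without replacement than for independent draws.
\end{theorem}

The next bound is the argument of Ahlswede and Winter \cite{AW}. We include it because we need its exact constant.

\begin{theorem}\label{thm:frame}
Let $w_1,\dots,w_N\in\R^k$ satisfy $\sum_iw_iw_i^T=\mathrm{Id}$ and $\|w_i\|^2\le g/N$. Let $T$ be a uniform $s$-element subset of $\{1,\dots,N\}$. For $z\ge0$ and $\theta>0$,
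\begin{equation}\label{eq:chernoff}
\Pb\Big(\lambda_{\min}\Big(\sum_{i\in T}w_iw_i^T\Big)\le\frac{zg}N\Big)\le ke^{\theta z}\Big(1-\frac{1-e^{-\theta}}g\Big)^s .
\end{equation}
In particular, $(w_i)_{i\in T}$ fails to span $\R^k$ with probability at most $k(1-1/g)^s$.
\end{theorem}

\begin{proof}
Taking traces gives $g\ge k\ge1$. Let $X=(N/g)w_iw_i^T$ for a uniform index $i$. Then $0\preceq X\preceq\mathrm{Id}$ and $\E X=\mathrm{Id}/g$. Convexity gives $e^{-\theta X}\preceq\mathrm{Id}-(1-e^{-\theta})X$. Hence $\E e^{-\theta X}\preceq q\,\mathrm{Id}$, where $q=1-(1-e^{-\theta})/g$.

For independent copies of $X$, repeated use of the Golden--Thompson inequality gives $\E\tr e^{-\theta(X_1+\dots+X_s)}\le kq^s$. By Theorem~\ref{thm:cited}, the same holds without replacement. On the event in \eqref{eq:chernoff} this trace is at least $e^{-\theta z}$, so Markov's inequality applies. For the last claim, take $z=0$ and let $\theta\to\infty$.
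\end{proof}

\begin{remark}\label{rem:sets}
Let $x\ge6$, and let $A$ be a uniform set of $s(\nu_1,x)$ rows. Then, except with probability $re^{-x-3}$,
\begin{equation}\label{eq:good}
\lambda_{\min}(U_A^TU_A)>x^{2/3}h_1/n_1 .
\end{equation}
The corresponding statement holds for $V$ and $s(\nu_2,x)$ columns.
\end{remark}

\begin{proof}
Use \eqref{eq:chernoff} with $g=h_1$, $z=x^{2/3}$ and $\theta=\ln x$. Since $h_1-1\ge\nu_1/2$,
\[
1-\frac{1-1/x}{h_1}=\Big(1-\frac1{h_1}\Big)\Big(1+\frac1{x(h_1-1)}\Big)\le\exp\Big(-\frac{1-2/x}{\nu_1}\Big).
\]
The failure probability is therefore at most $r\exp\big(-x+2-(2-6/x)x^{2/3}\ln x\big)$. For $x\ge6$ we have $(2-6/x)x^{2/3}\ln x>5$.
\end{proof}

\begin{remark}\label{rem:source}
In the model of \cite{KN}, recovery holds with probability at least $1-3e^{-\gamma}$ as soon as $d\ge\nu_2(\gamma+\ln r)$ and $|\Omega|\ge h_1n_2(\gamma+\ln(n_2r/2))$. Indeed, by Theorem~\ref{thm:frame} the selected $v_j$ span $\R^r$ except with probability $e^{-\gamma}$. The same theorem with $g=h_1n_2$ shows that the vectors $u_i\otimes e_j$, $(i,j)\in\Omega$, span $\R^{rn_2}$ except with probability $2e^{-\gamma}$. On these events \eqref{eq:ls} has value zero, and every minimizer gives $M$.
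\end{remark}

We next give deterministic conditions under which the decoder succeeds.

\begin{theorem}\label{thm:decode}
Suppose that all the matrices $U_{A_k}$, $V_{I_k}$ and $U_{T_k}$ have rank $r$. Suppose also that, for each $k<K$, the only $G\in\R^{r\times r}$ with $u_i^TGv_j=0$ for all $(i,j)\in\Lambda_k$ is $G=0$. Then $\hat C=M_{:,I_1}$ and $\hat M=M$, whichever minimizers are chosen.
\end{theorem}

\begin{proof}
Fix $k<K$, and put $G(W)=\Sigma V_{I_{k+1}}^TWU_{A_k}\Sigma$. By the rank assumptions, $G(W)$ ranges over all $r\times r$ matrices. Moreover,
\[
Q_{k+1}WQ_k=U_{A_{k+1}}G(W)V_{I_k}^T .
\]
The residual in \eqref{eq:link} at $(i,j)$ is thus $u_i^T(G(W)-\Sigma)v_j$. The minimum is zero, and every minimizer satisfies $G(\hat W_k)=\Sigma$.

We have $\hat C_{R_1}=U_{R_1}\Sigma V_{I_1}^T$. If $\hat C_{R_k}=U_{R_k}\Sigma V_{I_1}^T$, then
\[
\hat C_{R_{k+1}}=U_{R_{k+1}}\Sigma V_{I_{k+1}}^T\hat W_kU_{A_k}\Sigma V_{I_1}^T=U_{R_{k+1}}\Sigma V_{I_1}^T .
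\]
By induction, $\hat C=M_{:,I_1}$.

Since $V_{I_1}$ has rank $r$, the columns of $\hat C$ span the range of $U$. Hence \eqref{eq:ls} has value zero. Each column of $M-\hat M$ then has the form $Ua$ and vanishes at the observed rows of that column. These rows include some $A_k$ or some $T_k$, so $a=0$.
\end{proof}

We turn to the lower bound. Let $0<\rho<1$ with $r\rho\le1$. A \emph{$\rho$-coloring} of the rows treats the rows independently: each receives color $l\in\{1,\dots,r\}$ with probability $\rho$ for each $l$, and otherwise stays uncolored. Given a mask, let $N_j$ be the set of rows observed in column $j$. A \emph{gap} is a pair $(j,l)$ such that no row of $N_j$ has color $l$. Colorings of the columns and their gaps are defined by transposition.

Gaps in different columns are strongly correlated when the sets $N_j$ overlap. The next theorem measures this effect separately for two kinds of rows.

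\begin{theorem}\label{thm:overlap}
Fix a mask, a nonempty set $J$ of columns and a set $H$ of rows. Put $\lambda=-\ln(1-\rho)$. Suppose that each row in $H$ is observed in at most $f_1|J|$ columns of $J$, and each other row in at most $f_2|J|$. Suppose also that
\[
\lambda|N_j\cap H|\le x,\qquad\lambda|N_j|\le y\qquad\text{for all }j\in J .
\]
Then a $\rho$-coloring of the rows has a gap with probability at least
\[
\Big(1+\frac{f_1e^x+f_2e^y}r\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $E_{jl}$ be the event that $(j,l)$ is a gap, so that $\Pb(E_{jl})=e^{-\lambda|N_j|}$. The variable
\[
Z=\frac1{r|J|}\sum_{j\in J}\sum_{l=1}^r\frac{\mathbf 1_{E_{jl}}}{\Pb(E_{jl})}
\]
has mean one. For $l\ne l'$, the inequality $1-2\rho\le(1-\rho)^2$ gives $\Pb(E_{jl}\cap E_{j'l'})\le\Pb(E_{jl})\Pb(E_{j'l'})$. For $l=l'$, the ratio of these two quantities is $e^{\lambda|N_j\cap N_{j'}|}$. Thus
\begin{equation}\label{eq:second}
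\E Z^2\le1-\frac1r+\frac1{r|J|^2}\sum_{j,j'\in J}e^{\lambda|N_j\cap N_{j'}|}.
\end{equation}

Fix $j$ and let $j'$ be uniform in $J$. Put
\[
X=\lambda|N_j\cap N_{j'}\cap H|\le x_j:=\lambda|N_j\cap H|,\qquad
Y=\lambda|(N_j\cap N_{j'})\setminus H|\le y_j:=\lambda|N_j\setminus H| .
\]
The hypotheses give $\E X\le f_1x_j$ and $\E Y\le f_2y_j$. By convexity, $e^u\le1+(u/v)e^v$ for $0\le u\le v$, where we read $0/0$ as $0$. Applying this first to $Y$ and then to $X$,
\[
e^{X+Y}\le e^X+\frac Y{y_j}e^{x_j+y_j}\le1+\frac X{x_j}e^{x_j}+\frac Y{y_j}e^{x_j+y_j}.
\]
Hence $\E e^{X+Y}\le1+f_1e^x+f_2e^y$. By \eqref{eq:second}, $\E Z^2\le1+(f_1e^x+f_2e^y)/r$. Finally, $\Pb(Z>0)\ge1/\E Z^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:count}
Under the hypotheses of Theorem~\ref{thm:main}(ii), put $\rho_i=(1+\varepsilon)/h_i$. For a mask $\Omega$, let $\pi_1(\Omega)$ be the probability of a gap for a $\rho_1$-coloring of the rows. Let $\pi_2(\Omega)$ be the same for a $\rho_2$-coloring of the columns. If $\Omega$ respects the caps and $|\Omega|<(1-6\varepsilon)S$, then
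\[
\max\{\pi_1(\Omega),\pi_2(\Omega)\}>16e^{-\gamma}.
\]
\end{theorem}

\begin{proof}
The colorings are defined, because $r\rho_i=(1+\varepsilon)/\mu_i\le1$ and $\rho_i\le7/12$. Put $\lambda_i=-\ln(1-\rho_i)$. By the mean value theorem and $\nu_i\le h_i$,
\begin{equation}\label{eq:lambda}
\lambda_i\le\frac1{\nu_i}+\frac{\varepsilon/h_i}{1-\rho_i}\le\frac{1+3\varepsilon}{\nu_i}.
\end{equation}
The assumption on $\sigma$ gives $\beta>0$. Put $L_0=\ell_1+\beta$. Then
\[
L_0\ge\ell,\qquad S\le D_1L_0,\qquad e^{L_0}\le e^\gamma rn_1/\nu_1 .
\]

\emph{Heavy and light lines.} Call a line \emph{heavy} if more than the fraction $\phi_0=\nu_1L_0/(\varepsilon n_1)$ of it is observed, and \emph{light} otherwise. Since $|\Omega|\le D_1L_0=\varepsilon\phi_0n_1n_2$, at most $\varepsilon n_1$ rows and at most $\varepsilon n_2$ columns are heavy.

For a light column $j$, let $a_j$ and $b_j$ count its observed positions in heavy rows and in light rows. Call this column \emph{weak} if
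\[
\lambda_1a_j\le(1-\varepsilon)\ell_1\quad\text{and}\quad\lambda_1(a_j+b_j)\le(1-\varepsilon)L_0 .
\]
For a light row $i$, let $a_i'$ and $b_i'$ count its observed positions in heavy columns and in light columns. Call this row \emph{weak} if
\[
\lambda_2a_i'\le(1-\varepsilon)\ell_2\quad\text{and}\quad\lambda_2(a_i'+b_i')\le(1-\varepsilon)L_0 .
\]

\emph{There are many weak lines.} Suppose that fewer than $\varepsilon n_2$ columns and fewer than $\varepsilon n_1$ rows are weak. Put $w=\ell_1/L_0$, so that $(1-w)L_0=\beta\le\ell_2$. A light line that is not weak violates one of its two inequalities. Whichever it violates, we obtain
\[
\lambda_1(a_j+wb_j)\ge(1-\varepsilon)\ell_1\quad\text{for a column},\qquad
\lambda_2\big(a_i'+(1-w)b_i'\big)\ge(1-\varepsilon)\beta\quad\text{for a row}.
\]

Now distribute the observed positions among the light lines. A position with exactly one light line goes to that line. A position with two light lines gives weight $w$ to its column and weight $1-w$ to its row. Each position distributes weight at most one, so \eqref{eq:lambda} yields
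\begin{align*}
|\Omega|&\ge\sum_{j\text{ light}}(a_j+wb_j)+\sum_{i\text{ light}}\big(a_i'+(1-w)b_i'\big)\\
&\ge(1-2\varepsilon)(1-\varepsilon)\Big(\frac{n_2\ell_1}{\lambda_1}+\frac{n_1\beta}{\lambda_2}\Big)
\ge\frac{(1-2\varepsilon)(1-\varepsilon)}{1+3\varepsilon}\,S\ge(1-6\varepsilon)S .
\end{align*}
This contradicts the bound on $|\Omega|$.

\emph{Weak lines produce a gap.} Suppose that the set $J$ of weak columns has at least $\varepsilon n_2$ elements. Apply Theorem~\ref{thm:overlap} with $H$ the set of heavy rows and
\[
f_1=\phi_1/\varepsilon,\qquad f_2=\phi_0/\varepsilon,\qquad x=(1-\varepsilon)\ell_1,\qquad y=(1-\varepsilon)L_0 .
\]
The value of $f_1$ is valid because $\Omega$ respects the row cap. The hypothesis on $\varepsilon\ell$ gives $\ell e^{-\varepsilon\ell}\le\varepsilon^2/200$ and $\ell\ge1/\varepsilon$. Since $ue^{-\varepsilon u}$ decreases for $u\ge1/\varepsilon$,
\[
\frac{f_1e^x}r=\frac{e^\gamma e^{-\varepsilon\ell_1}}\varepsilon\le\frac{e^\gamma}{200},\qquad
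\frac{f_2e^y}r\le\frac{e^\gamma L_0e^{-\varepsilon L_0}}{\varepsilon^2}\le\frac{e^\gamma}{200}.
\]
As $\gamma\ge3$, it follows that
\[
\pi_1(\Omega)\ge\frac1{1+e^\gamma/100}=\frac{e^{-\gamma}}{e^{-\gamma}+0.01}>16e^{-\gamma}.
\]
If instead at least $\varepsilon n_1$ rows are weak, apply the same argument to the transpose. There $f_1=\phi_2/\varepsilon$ and $x=(1-\varepsilon)\ell_2$, while $f_2$ and $y$ are unchanged. This gives the same bound for $\pi_2(\Omega)$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
In both cases of Section~\ref{sec:impl}, we have $\ell\le L\le2\bar\ell$ and $L\ge\gamma+\ln r$. The function $x^{-1/3}\ln x$ has maximum $3/e$ at $x=e^3$, and it exceeds $0.98$ on $[6,e^3]$. Hence, for $\nu\ge1$ and $x\ge\ell$,
\begin{equation}\label{eq:sizes}
s(\nu,x)\le5\nu x,\qquad s(\nu,x)\le(1+5\eta)\nu x .
\end{equation}
Put $\phi=\min\{\phi_1,\phi_2\}$. Since $\nu_2/n_2\le\nu_1/n_1$, we obtain
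\begin{equation}\label{eq:small}
s_0,s_1\le10\sigma n_1\le\phi n_1/10,\qquad s_2\le10\sigma n_2\le\phi n_2/10,\qquad\phi n_1,\ \phi n_2\ge600 .
\end{equation}

\emph{The mask exists and respects the caps.} We have $\lceil2/\phi_i\rceil\le3/\phi_i$. By \eqref{eq:small}, in both cases
\[
K_0s_0\le n_1,\qquad Ks_1\le n_1,\qquad Ks_2\le n_2,\qquad K\ge2/\phi_2 .
\]
So all the sets of Section~3.1 are defined. A column in some $I_k$ contains at most $\lceil n_1/K\rceil+s_1\le\phi_2n_1$ positions, and any other column contains $s_0$. A row meets one patch, at most one link and at most one anchor block. It therefore contains at most $2s_2+\lceil n_2/K_0\rceil\le\phi_1n_2$ positions.

\emph{Recovery.} We have $rK_0\le3e^{\ell_1-\gamma}$ and $rK\le3e^{L-\gamma}$. With many patches, the second bound follows from $K\le n_1/\nu_1$.

Each of $A_k$, $I_k$ and $T_k$ is a uniform set of its size. Apply Remark~\ref{rem:sets} with $x=L$ to every $A_k$ and $I_k$, and with $x=\ell_1$ to every $T_k$. All the resulting bounds \eqref{eq:good} hold except with probability
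\[
2Kre^{-L-3}+K_0re^{-\ell_1-3}\le9e^{-3}e^{-\gamma}<0.45\,e^{-\gamma}.
\]

Condition on permutations for which they hold, and fix $k<K$. Write $A=A_{k+1}$ and $I=I_k$, and put
\[
\tilde u_i=(U_A^TU_A)^{-1/2}u_i\quad(i\in A),\qquad\tilde v_j=(V_I^TV_I)^{-1/2}v_j\quad(j\in I).
\]
By \eqref{eq:good}, each of these vectors has squared norm at most $L^{-2/3}$. The vectors $\tilde u_i\otimes\tilde v_j\in\R^{r^2}$ thus satisfy the hypotheses of Theorem~\ref{thm:frame} with $N=s_1s_2$ and $g=s_1s_2L^{-4/3}$.

If $t=s_1s_2$, the vectors indexed by $\Lambda_k$ span $\R^{r^2}$. Otherwise $t/g\ge2L$, and they span except with probability $r^2e^{-2L}$. When they span, so do the corresponding vectors $u_i\otimes v_j$. This is the condition on $\Lambda_k$ in Theorem~\ref{thm:decode}. Some link fails with probability at most
\[
Kr^2e^{-2L}\le3e^{-\gamma}re^{-L}\le3e^{-2\gamma}<0.15\,e^{-\gamma}.
\]
Theorem~\ref{thm:decode} now gives $\hat M=M$ with probability at least $1-e^{-\gamma}$.

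\emph{Size.} The patches contain $n_1s_2$ positions. The links contain at most $3Ks_1s_2L^{-1/3}\le3\eta n_1s_2$ positions. The anchors contain $(n_2-Ks_2)s_0$ positions. By \eqref{eq:sizes},
\begin{equation}\label{eq:total}
|\Omega|\le(1+3\eta)(1+5\eta)\big[D_2L+\nu_1(n_2-Ks_2)\ell_1\big].
\end{equation}
With few patches, $L=\beta$ and the bracket is at most $S$.

With many patches, $L=\ell_1+\beta$. Rounding up changes $s_1$ by less than one, so $s_2/s_1\ge(1-1/\ell)\nu_2/\nu_1$. Also $n_2\ge D_2/\nu_1$. Therefore
\[
Ks_2\ge\min\{n_1s_2/s_1,\ n_2\}-s_2\ge(1-1/\ell)D_2/\nu_1-10\sigma n_2 .
\]
The bracket in \eqref{eq:total} is then at most
\[
D_2(\ell_1+\beta)+(D_1-D_2)\ell_1+(1/\ell+10\sigma)D_1\ell_1\le(1+1/\ell+10\sigma)S .
\]
Since $1/\ell\le\eta\le3/e$ and $\sigma\le1/100$, part (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that a scheme of size less than $(1-6\varepsilon)S$ fails with probability at most $3e^{-\gamma}$ on every $M\in\mathcal M$. We test it on a random matrix, drawn independently of the scheme. Note that $h_i\le2\nu_i$ gives
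\begin{equation}\label{eq:blocks}
n_i/h_i\ge\bar\ell/(2\sigma)\ge3\bar\ell/\varepsilon^2\qquad(i=1,2).
\end{equation}

\emph{The left factor.} Take a $\rho_1$-coloring of the rows. Let $X\in\{0,1\}^{n_1\times r}$ have the indicator of color $l$ as its $l$-th column. Call the coloring \emph{valid} if every color is used at least $n_1/h_1$ times. Each count is binomial with mean $(1+\varepsilon)n_1/h_1$. By the scalar Chernoff bound and \eqref{eq:blocks}, the coloring is invalid with probability at most
\[
r\exp\big(-\varepsilon^2n_1/(3h_1)\big)\le re^{-\bar\ell}\le e^{-\gamma}.
\]
For a valid coloring, $X$ has rank $r$, and the projection onto its range has diagonal entries at most $h_1/n_1$.

\emph{The right factor.} Let the columns of $Y_0\in\R^{n_2\times r}$ be the indicators of $r$ disjoint sets of size $\lfloor n_2/r\rfloor$. By \eqref{eq:blocks}, $n_2/r-n_2/h_2\ge\varepsilon n_2/h_2>1$. The projection onto the range of $Y_0$ therefore has all diagonal entries strictly below $h_2/n_2$. By continuity, there is $\delta>0$ such that $Y=Y_0+\delta\Xi$ has rank $r$ and the same property for every $\Xi\in\{-1,1\}^{n_2\times r}$.

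Draw $\Xi$ uniformly and put $M=XY^T$. Whenever the coloring is valid, $M\in\mathcal M$.

\emph{A gap causes an error.} Fix the random choices of the scheme, including $\Omega$, and a valid coloring with a gap $(j,l)$. Reversing the sign of $\Xi_{jl}$ changes $M$ exactly at the positions of column $j$ whose rows have color $l$. There are such positions, and none is observed. This pairs the sign matrices so that the two members of a pair give different targets and identical data. The decoder is wrong on at least one member of each pair.

Averaging over all the randomness gives
\[
3e^{-\gamma}\ge\tfrac12\big(\E\,\pi_1(\Omega)-e^{-\gamma}\big),\qquad\text{that is,}\qquad\E\,\pi_1(\Omega)\le7e^{-\gamma}.
\]
Exchanging rows and columns gives $\E\,\pi_2(\Omega)\le7e^{-\gamma}$. By Theorem~\ref{thm:count}, however, $\pi_1(\Omega)+\pi_2(\Omega)>16e^{-\gamma}$ for every mask the scheme can draw. This contradiction proves (ii).

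For the final assertion of the theorem, fix a small $\varepsilon>0$. The hypotheses of (ii) hold from some point of the sequence on, while $\eta+\sigma\to0$ in (i). Now let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}

The sample in the CSMC recovery theorem can be reduced to the nonadaptive optimum, with the exact leading constant, while its least squares stage stays unchanged. Complete columns are not needed for this, and Theorem~\ref{thm:main} gives the price of limiting the load on each row and column.

Three questions remain. First, the bounds do not match when a constant fraction of the matrix must be read, or when $\ell$ stays bounded. Second, the lower bound needs some slack above coherence $1$, and the constant may differ at coherence exactly $1$. Third, our analysis concerns exact data and exact arithmetic. Errors may grow along the chain of links, and we do not know whether a scheme that is stable under noise can attain the same constant.

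\end{document}
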